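# Generic Identifiability of the Template from Two Images in Large Deformable Models

Claude

*Autonomous unpublished manuscript*

**Abstract** When images are modeled as random deformations of a template, the template is usually defined only up to a common deformation, which is removed by a centering convention. We show that generically no convention is needed in the model of Bigot, Gadat and Loubes. Its deformations are the time-one flows $\Phi_v$ of vector fields on the square, and we take both components in a finite-dimensional space of functions vanishing on the boundary. This space may be any real analytic one, or a nondegenerate space of tensor product splines of degree at least two, such as the multiscale B-splines of these authors. We prove that almost every pair of fields is determined by $\Phi_{v_1}^{-1}\circ\Phi_{v_2}$, with no restriction on amplitudes. Hence a generic Lipschitz template is determined by almost every pair of its noiseless deformed copies. We then consider $n\geqslant2$ images with $N$ pixels, sub-Gaussian noise, and any compactly supported, absolutely continuous law for the fields. For a generic template in a Hölder ball of smoothness $s>1$, the unpenalized M-estimator over this ball has squared error $O_P\big((nN)^{-s/(s+1)}+N^{-1}\log N\big)$.

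**Keywords** Image warping · Template estimation · Identifiability · Stationary vector fields · B-splines · M-estimation

## 1 Introduction

Estimating a template from deformed copies of it is a basic problem of statistical image analysis. One must first decide what is being estimated. If the deformations form a group, the template can be moved by any element of the group, and every deformation corrected accordingly, without changing the data.

This ambiguity is usually handled by a normalization. One constrains the deformation parameters [10, 11], assumes that the mean deformation is the identity [5, 6], or uses a centered prior [1]. Current atlas algorithms still contain a centering step [8]. Another solution is to estimate only the orbit of the template. Minimax rates for shifted curves are obtained in this way in [4], and the bias of Fréchet means in quotient spaces is studied in [9, 12]. For general parametric families, the consistency results of [2] assume a constrained parameter set on which the matching criterion has a unique, well separated zero.

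In the model of Bigot, Gadat and Loubes [3], the deformations are flows of time-independent vector fields from a finite-dimensional space, and they do not form a group. Few diffeomorphisms are such flows [13], and algorithms based on them have to approximate compositions [18]. In [3], the missing group structure is a difficulty in describing the minimizers of the contrast function. These minimizers are presented as an "orbit" of the template in the noiseless case, and their distance to the template in the noisy case is left open [3, Sects. 3.1 and 4.1].

We ask whether this feature can be put to use. *Does the lack of a group structure single out the template, and if so, how many images are needed?* To our knowledge, this question has not been considered before.

Our answer is that two images generically suffice. For every analytic basis, and for a class of spline bases containing that of [3], we prove that almost every pair of fields is determined by its relative deformation. The result is global: neither the true fields nor the competing ones have to be small. We deduce a stability inequality for templates satisfying a generic asymmetry condition. For these bases and templates, the estimator of [3] converges to the template itself as the resolution grows, even with $n=2$, and we bound the distance left open in [3]. The law of the fields must have a compactly supported density, but it need not be known or centered.

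Section 2 describes the model and the assumptions. The results are stated in Sect. 3 and discussed in Sect. 4. Section 5 lists some open problems, and all proofs are in Appendix A.

## 2 Model for Image Deformation

### 2.1 Deformations Generated by an O.D.E.

Let $\Omega=[0,1]^2$, and let $S$ be a space of functions on $\Omega$ that vanish on $\partial\Omega$, with basis $e_1,\dots,e_K$, $K\geqslant1$. As in [3, Sect. 4.2], both components of a field use the same basis, so the space of fields $v=(v^1,v^2)$ is $V=S\times S$. We write $|v|$ for the Euclidean norm of the $2K$ coefficients, and $\mathcal V_A$ for the set of fields with coefficients in $[-A,A]$. The flow of $v$ is defined by

$$\Phi_v^0(x)=x,\qquad \frac{d}{dt}\Phi_v^t(x)=v(\Phi_v^t(x)).$$

We put $\Phi_v=\Phi_v^1$. Thus $\Phi_{tv}=\Phi_v^t$ and $\Phi_v^{-1}=\Phi_{-v}$.

**Definition 1** (Admissible Basis) The space $S$ is admissible in each of the following cases.

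- *Analytic case.* Its elements are real analytic on a neighborhood of $\Omega$.
- *Spline case.* For some $m\geqslant2$ we have $S\subset\mathcal S_1\otimes\mathcal S_2$. Here $\mathcal S_i$ is the space of $C^{m-1}$ splines of degree $m$ on $\mathbb R$, supported in $[0,1]$, with a given nonempty finite set of interior knots. The interior knots define *knot lines* in the open square, which cross at *vertices*. At each vertex, none of the following three linear forms may vanish identically on $S$: the value of $f$, the jump of $\partial_1^mf$ across the vertical line, and the jump of $\partial_2^mf$ across the horizontal line.

The first case includes all polynomial and trigonometric bases vanishing on $\partial\Omega$. The second includes the usual tensor product B-splines with simple knots and supports in $\Omega$, and their multiscale unions as in [3, Sect. 4.2]. Indeed, each knot is a jump point for some B-spline of its scale, and at each scale the open supports cover $(0,1)$.

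In both cases the fields have Lipschitz derivatives. Hence $(t,v,x)\mapsto\Phi_v^t(x)$ has a locally Lipschitz derivative, and each $\Phi_v^t$ is a diffeomorphism of $\Omega$. Write $\Phi_*p=(D\Phi\,p)\circ\Phi^{-1}$ for the push-forward of a field $p$. By variation of constants, the first-order effect of perturbing $v$ in the direction $p\in V$ is

$$X_vp:=\Big(\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Phi_{v+\epsilon p}\Big)\circ\Phi_v^{-1}=\int_0^1(\Phi_v^t)_*p\,dt. \tag{2.1}$$

In particular, $X_vv=(\Phi_v^t)_*v=v$.

### 2.2 Asymmetric Templates

A deformation that slides points along the level lines of an image cannot be seen. We exclude this for two finite-dimensional families.

**Definition 2** (Asymmetric Template) A Lipschitz image $I:\Omega\to\mathbb R$ is asymmetric if the following hold for all $u_j,p_j\in V$.

(i) If $h=\Phi_{u_1}\circ\Phi_{u_2}\circ\Phi_{u_3}\circ\Phi_{u_4}$ and $I\circ h=I$, then $h=Id$.

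(ii) If $Y=X_{u_1}p_1+X_{u_2}p_2$ and $\nabla I\cdot Y=0$ almost everywhere, then $Y=0$.

This property is generic in the sense of prevalence [14].

**Proposition 1** *Let $S$ be admissible and let $I_0$ be any Lipschitz image. Then $I_0+P$ is asymmetric for Lebesgue almost every polynomial $P$ of degree at most $16K+1$.*

### 2.3 Noisy Observations and Mathematical Assumptions

The pixels are the centers of a partition of $\Omega$ into $N\geqslant4$ equal squares. At each pixel $x$ we observe

$$I_i(x)=I^\star\circ\Phi_{v_i}(x)+\varepsilon_i(x),\qquad i=1,\dots,n. \tag{2.2}$$

For $s\geqslant1$, put $k=\lceil s\rceil-1$. Let $\mathcal Z$ be the Hölder ball of images whose derivatives of order at most $k$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$. The statistical results use the following assumptions.

**A1** The space $S$ is admissible.

**A2** The template $I^\star$ belongs to $\mathcal Z$ and is asymmetric.

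**A3** The $v_i$ are i.i.d., with an absolutely continuous law on $\mathcal V_A$, for some $A>0$.

**A4** The $\varepsilon_i(x)$ are i.i.d. and independent of the fields, and for some $\sigma>0$ they satisfy $\mathbb Ee^{\lambda\varepsilon_i(x)}\leqslant e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Assumption A3 covers the uniform coefficients suggested in [3], and also laws supported far from zero. Assumption A4 covers centered Gaussian and centered bounded noise.

## 3 Identification and Estimation of the Template

### 3.1 Two Images Are Enough

Our main result concerns the deformations alone.

**Theorem 1** *Let $S$ be admissible. There is a Lebesgue null set $\mathcal N\subset V^2$ such that every $(v_1,v_2)\notin\mathcal N$ has the following properties.*

(i) *If $w_1,w_2\in V$ and $\Phi_{w_1}^{-1}\circ\Phi_{w_2}=\Phi_{v_1}^{-1}\circ\Phi_{v_2}$, then $w_1=v_1$ and $w_2=v_2$.*

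(ii) *If $p_1,p_2\in V$ and $X_{v_1}p_1=X_{v_2}p_2$, then $p_1=p_2=0$.*

An exceptional set is necessary, since the relative deformation of $(t_1v,t_2v)$ depends only on $(t_2-t_1)v$.

Let $\|\cdot\|$ be the norm of $L^2(\Omega)$. In the next statement the set $\mathcal N$ is the same for all templates.

**Theorem 2** *Let $S$ be admissible, $I^\star$ asymmetric, and $(v_1,v_2)\notin\mathcal N$.*

(i) *If a function $Z$ on $\Omega$ and two fields $w_1,w_2\in V$ satisfy $Z\circ\Phi_{w_i}=I^\star\circ\Phi_{v_i}$ for $i=1,2$, then $Z=I^\star$, $w_1=v_1$ and $w_2=v_2$.*

(ii) *If $v_1,v_2\in\mathcal V_A$, there is a constant $C=C(S,A,I^\star,v_1,v_2)$ such that, for all $Z\in L^2(\Omega)$ and $w_1,w_2\in\mathcal V_A$,*

$$\|Z-I^\star\|+\sum_{i=1}^2|w_i-v_i|\leqslant C\sum_{i=1}^2\|Z\circ\Phi_{w_i}-I^\star\circ\Phi_{v_i}\|. \tag{3.1}$$

The number two is optimal. A single image $I^\star\circ\Phi_v$ is explained by any field $w$, together with the Lipschitz template $I^\star\circ\Phi_v\circ\Phi_w^{-1}$.

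### 3.2 Convergence of the M-Estimator

Let $|f|_N^2$ be the average of $f^2$ over the pixels. Up to a factor $N$, the contrast functions of [3] are

$$F_n(Z)=\frac1n\sum_{i=1}^n\min_{w\in\mathcal V_A}|I_i-Z\circ\Phi_w|_N^2,\qquad F(Z)=\mathbb EF_n(Z).$$

Denote their sets of minimizers over $\mathcal Z$ by $\hat Q_n$ and $Q_0$. Theorem 1 of [3] compares $\hat Q_n$ with $Q_0$. We compare both with $I^\star$. Put

$$r_{n,N}^2=\frac{\log N}{N}+\begin{cases}(nN)^{-s/(s+1)}&\text{if }s>1,\\ (nN)^{-1/2}\log(nN)&\text{if }s=1.\end{cases}$$

**Theorem 3** *Assume A1–A4 and let $0<\delta<1$. There is a constant $C$ such that, for all $n\geqslant2$ and all $N$,*

$$\mathbb P\Big(\sup_{\hat Z\in\hat Q_n}\|\hat Z-I^\star\|^2\leqslant C\,r_{n,N}^2\Big)\geqslant1-\delta .$$

*Moreover, for some $\eta>0$, the same bound holds with the same $C$ when the true template is any $I\in\mathcal Z$ with $\operatorname{Lip}(I-I^\star)\leqslant\eta$.*

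For $s>1$, the term $(nN)^{-s/(s+1)}$ is the classical minimax rate for estimating a function of two variables from $nN$ noisy values at known locations [15]. It is the dominant term when $n\leqslant N^{1/s}(\log N)^{-1-1/s}$, and in particular when $n$ is fixed and $N\to\infty$.

**Theorem 4** *Assume A1–A4. There is a constant $C$ such that, for all $N$,*

$$\sup_{Z^\star\in Q_0}\|Z^\star-I^\star\|^2\leqslant C\,\frac{\log N}{N}.$$

The constants in these two theorems depend on $S,A,s,L,\sigma,I^\star$ and the law of the fields, and on $\delta$ in Theorem 3.

## 4 Discussion

### 4.1 Comparison with Centered Estimators

For shifted curves, the rate $N^{-1}+(nN)^{-2s/(2s+1)}$ is obtained in [4] for the distance between orbits, with small shifts and $n\asymp N^\alpha$, $\alpha\leqslant1/6$. If one wants the true shifts and assumes that they are centered, their empirical mean adds a squared error of order $1/n$, see [2, Theorem 5.1]. Theorem 3 concerns the template itself and has no such term.

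For two noiseless images, the Procrustes criterion of [2] is

$$D(w_1,w_2)=\tfrac14\|I_1\circ\Phi_{w_1}^{-1}-I_2\circ\Phi_{w_2}^{-1}\|^2 .$$

A unique zero and quadratic growth on a constrained set are assumed in [2, Assumptions 4.3 and 4.4]. Taking $Z=I_1\circ\Phi_{w_1}^{-1}$ in (3.1) proves both properties on all of $\mathcal V_A^2$, with a constant depending on the pair and the template. For almost every pair, the usual constraint $w_1+w_2=0$ would remove the only zero of $D$.

Our results also revise the description of the noiseless minimizers in [3, Sect. 4.1]. Under A1–A3, the noiseless contrast built on the $L^2$ norm vanishes only at $I^\star$, by Theorem 2. On the pixel grid, $Q_0$ shrinks to $I^\star$ as $N$ grows, by Theorem 4.

### 4.2 Role of the Assumptions

The information on the position of the template comes from the nonlinearity of $v\mapsto\Phi_v$. For small fields, $X_vp=p+O(|v||p|)$. Adding the same $p$ to both fields therefore changes their relative deformation by only $O(A|p|)$, and the constant in (3.1) is at least of order $1/A$ as $A\to0$. Centering may thus remain useful for small deformations at low resolution, if the law really is centered.

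Asymmetry is generic, but it excludes some natural images. For instance, it fails if the template is constant on the support of a basis function. Our results also assume that the fields lie exactly in $V$, and they concern global minimizers of the contrast.

## 5 Conclusion and Perspectives

For analytic and nondegenerate spline bases, almost every pair of deformed images determines a generic template. The lack of a group structure thus replaces the centering assumption.

Several problems remain open. We do not know whether Theorem 1 holds for every $C^\infty$ basis, or whether the logarithms in Theorems 3 and 4 can be removed. Our constants come from compactness. Their dependence on $K$ would have to be understood before letting the basis grow with the resolution.

## Appendix A

### A.1 Proof of Theorem 1

We reduce the theorem to the following linear statement, which involves only the true fields. It is proved in Sect. A.2.

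**Proposition 2** *Let $S$ be admissible. For almost every $(v_1,v_2)\in V^2$, every solution $(p_1,p_2,q)\in V^3$ of*

$$X_{v_1}p_1=X_{v_2}p_2+(\Phi_{v_2})_*q \tag{A.1}$$

*satisfies $p_1=0$ and $q=-p_2\in\mathbb Rv_2$.*

The reduction adapts an idea from the identifiability of tensor decompositions [7]: two representations of a generic point have the same tangent space. We need a $C^1$ version.

**Lemma 1** *Let $G:\mathbb R^d\to C(\Omega,\mathbb R^2)$ be such that $(a,x)\mapsto G(a)(x)$ is $C^1$. For almost every $a$ at which $dG_a$ is injective, every $b$ with $G(b)=G(a)$ satisfies $\operatorname{Im}dG_b=\operatorname{Im}dG_a$.*

*Proof* Let $G_j$, $j\in\mathbb N$, be the coordinates of $G$ at the rational points of $\Omega$. The set where $dG$ is injective is covered by countably many open balls $B$, on each of which some $\pi=(G_{j_1},\dots,G_{j_d})$ is a diffeomorphism onto an open set.

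Fix $B$ and $\pi$. On the open set $\pi^{-1}(\pi(B))$, define the $C^1$ maps $h=(\pi|_B)^{-1}\circ\pi$ and $f_j=G_j-G_j\circ h$. Each set $E_j=\{f_j=0,\ df_j\neq0\}$ is a $C^1$ hypersurface, so $h(E_j)$ is null. The critical values of $h$ form a null set, by Sard's theorem in equal dimensions.

Let $a\in B$ lie outside these null sets, and let $G(b)=G(a)$. Then $h(b)=a$ and $f_j(b)=0$ for all $j$. As $b\notin E_j$, we also have $df_j(b)=0$. Hence $dG_b=dG_a\circ dh_b$, and $dh_b$ is invertible. □

*Proof of Theorem 1* Part (ii) is the case $q=0$ of Proposition 2. For (i), put $G(v_1,v_2)=\Phi_{v_1}^{-1}\circ\Phi_{v_2}=g$. Differentiating $\Phi_{v_1}\circ g=\Phi_{v_2}$ with respect to the fields and to $x$ gives

$$dG_{(v_1,v_2)}(p_1,p_2)=Dg\cdot(\Phi_{v_2}^{-1})_*\big(X_{v_2}p_2-X_{v_1}p_1\big). \tag{A.2}$$

By (ii), $dG$ is injective almost everywhere.

Take a pair satisfying Lemma 1 and Proposition 2, and suppose that $G(w_1,w_2)=g$. By (A.2), $dG_{(w_1,w_2)}(0,w_2)=Dg\cdot w_2$. By Lemma 1 this field belongs to the image of $dG_{(v_1,v_2)}$, which means that

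$$(\Phi_{v_2})_*w_2\in X_{v_1}V+X_{v_2}V .$$

Proposition 2 gives $w_2=c_2v_2$ for some real $c_2$. Since $G(v_2,v_1)=G(v_1,v_2)^{-1}$, the same argument gives $w_1=c_1v_1$ outside another null set. The equation $G(w_1,w_2)=g$ now reads

$$\Phi_{v_1}^{c_1-1}=\Phi_{v_2}^{c_2-1}.$$

Near the corner $0$, the elements of $S$ are power series divisible by $x_1x_2$, and they are not all zero. In the spline case, this follows from the condition at the vertex of the corner cell. Let $k\geqslant2$ be their least order at $0$, and let $v^{[k]}$ be the homogeneous part of degree $k$ of a field $v$. For fixed $t$,

$$\Phi_v^t(x)=x+t\,v^{[k]}(x)+O(|x|^{k+1}).$$

Therefore $(c_1-1)v_1^{[k]}=(c_2-1)v_2^{[k]}$. The linear map $v\mapsto v^{[k]}$ has rank at least two on $S\times S$. So $v_1^{[k]}$ and $v_2^{[k]}$ are linearly independent for almost every pair, and $c_1=c_2=1$. □

### A.2 Proof of Proposition 2

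For nonzero fields, the conclusion says that a linear map depending continuously on $(v_1,v_2)$ has a kernel of the least possible dimension, namely one. This is an open condition, so the exceptional set is Borel. By Fubini's theorem, we may rescale either field by a real factor and discard a null set of factors.

Both cases use the following leading-monomial argument.

**Lemma 2** *Let $\mathcal A,\mathcal B$ be nonzero finite-dimensional spaces of power series in one or two variables. For almost every $(\alpha,\beta)\in\mathcal A\times\mathcal B$, the solutions $(\alpha',\beta')\in\mathcal A\times\mathcal B$ of $\alpha'\beta=\alpha\beta'$ are the multiples of $(\alpha,\beta)$.*

*Proof* The minors of this linear system are polynomials in $(\alpha,\beta)$. It therefore suffices to find one pair for which the solution space is a line.

Order the monomials by degree and then lexicographically, and let $\nu(f)$ be the least exponent in $f\neq0$. Then $\nu(fg)=\nu(f)+\nu(g)$, and $\nu$ takes finitely many values on a finite-dimensional space. Choose $\alpha$ with the least $\nu$ in $\mathcal A$, and $\beta$ with the greatest $\nu$ in $\mathcal B$.

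A nonzero solution satisfies $\nu(\beta')-\nu(\beta)=\nu(\alpha')-\nu(\alpha)\geqslant0$, so $\nu(\beta')=\nu(\beta)$. Cancelling the leading term and using maximality gives $\beta'=c\beta$. Then $\alpha'=c\alpha$. □

#### A.2.1 Analytic Bases

Write $p\wedge u=p^1u^2-p^2u^1$. Let $\ell\geqslant1$ be the least order of vanishing of the elements of $S$ along the edge $\{x_1=0\}$. Let $\mathcal X$ be the space of analytic fields on $\Omega$ that are $O(x_1^\ell)$, and $\mathcal F$ the space of analytic functions that are $O(x_1^{2\ell})$. The flows are analytic and fix the edge, so $(\Phi_v^t)_*V$ and $X_vV$ are contained in $\mathcal X$.

Call $u\in V$ *good* if:

- the coefficient $f(x_2)$ of $x_1^\ell$ in $u^1$ is not identically zero;
- $p\in V$ and $p\wedge u=0$ imply $p\in\mathbb Ru$.

Almost every $u$ is good, by Lemma 2 with $\mathcal A=\mathcal B=S$. For a good $u$, define two operators on $\mathcal F$:

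$$U_t\varphi=(\varphi\det D\Phi_u^t)\circ\Phi_u^{-t},\qquad \mathcal L_u\varphi=(\operatorname{div}u)\varphi-u\cdot\nabla\varphi .$$

Then $\frac{d}{dt}U_t=\mathcal L_uU_t=U_t\mathcal L_u$. Since the flow preserves $u$, we have $((\Phi_u^t)_*p)\wedge u=U_t(p\wedge u)$ for $p\in\mathcal X$.

**Lemma 3** *Let $u$ be good.*

(i) *For every nonzero polynomial $P$, the operator $P(\mathcal L_u)$ is injective on $\mathcal F$.*

(ii) *If $E\subset\mathcal F$ is a finite-dimensional subspace, then $U_tE\cap E=\{0\}$ for all but countably many $t$.*

*Proof* (i) Let $\varphi=x_1^j\varphi_0(x_2)+O(x_1^{j+1})$, with $j\geqslant2\ell$ and $\varphi_0\not\equiv0$. Then

$$\mathcal L_u\varphi=(\ell-j)f\varphi_0\,x_1^{j+\ell-1}+O(x_1^{j+\ell}).$$

If $\ell\geqslant2$, the functions $\mathcal L_u^k\varphi$ are nonzero and have distinct orders, so they are linearly independent. If $\ell=1$, the coefficient of $x_1^j$ in $P(\mathcal L_u)\varphi$ is $P((1-j)f)\varphi_0$. Now $f\not\equiv0$, while $f(0)=0$ because $u$ vanishes on $\{x_2=0\}$. So $f$ is not constant, and this coefficient is nonzero.

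(ii) Represent the linear map $(\alpha,\beta)\mapsto U_t\alpha-\beta$ on $E^2$ by its values at rational points. The entries of this matrix are analytic in $t\in\mathbb R$. If some maximal minor is not identically zero, we are done.

Otherwise the matrix has a nonzero kernel over the field of meromorphic germs at $t=0$. Clearing denominators gives analytic germs $\alpha(t),\beta(t)\in E$ with $U_t\alpha(t)=\beta(t)$ and $\alpha\not\equiv0$. Their Taylor coefficients satisfy

$$\sum_{k=0}^j\frac{1}{k!}\mathcal L_u^k\alpha_{j-k}=\beta_j,\qquad j\geqslant0. \tag{A.3}$$

Let $z$ act on $\mathcal F$ as $\mathcal L_u$. The $\mathbb R[z]$-module generated by $E$ is finitely generated, and torsion free by (i). Hence it is free. Choose a coordinate of this module in which $\alpha$ is nonzero. In that coordinate, (A.3) becomes

$$e^{tz}a(t,z)=b(t,z),$$

where $a\not\equiv0$ and $b$ are polynomials in $z$ with coefficients analytic in $t$. Thus $e^{tz}$ is a rational function of $z$ for some $t\neq0$, which is false. □

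**Lemma 4** *Let $u$ be good and let $W\subset\mathcal X$ be a finite-dimensional subspace. For all but countably many $t$, the following holds. If $p,q\in V$ and $w\in W$ satisfy $\big(X_{tu}p+(\Phi_{tu})_*q-w\big)\wedge u=0$, then*

$$(w-q)\wedge u=0\qquad\text{and}\qquad p\wedge u+t\,\mathcal L_u(q\wedge u)=0 .$$

*Proof* Let a bar denote the wedge product with $u$, and let $t\neq0$. By (2.1), the hypothesis is $t^{-1}\int_0^tU_\tau\bar p\,d\tau+U_t\bar q=\bar w$. Applying $t\mathcal L_u$ gives

$$U_t(\bar p+t\mathcal L_u\bar q)=\bar p+t\mathcal L_u\bar w .$$

By Lemma 3(ii) with $E=\bar V+\mathcal L_u\bar V+\mathcal L_u\bar W$, both sides vanish outside a countable set of $t$. Then $\mathcal L_u(\bar w-\bar q)=0$, and Lemma 3(i) gives $\bar w=\bar q$. □

*Proof of Proposition 2, analytic case* For $v_1,u\in V$, consider the linear map

$$\Lambda_{v_1,u}(p,w)=(X_{v_1}p-w)\wedge u,\qquad(p,w)\in V^2 .$$

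Lemma 4 with $W=V$ and $q=0$ shows, by rescaling, that $\ker\Lambda_{v_1,v_1}=\mathbb Rv_1\times\mathbb Rv_1$ for almost every $v_1$. Fix such a $v_1$. As $\Lambda_{v_1,u}$ is linear in $u$, its kernel has dimension at most two for almost every $u$. This kernel always contains $(v_1,v_1)$ and $(0,u)$. Hence, for almost every $(v_1,u)$,

$$\ker\Lambda_{v_1,u}=\operatorname{span}\{(v_1,v_1),(0,u)\}. \tag{A.4}$$

Next, for good $u$, the space $V\wedge u$ is nonzero and finite-dimensional. By Lemma 3(i) it is not invariant under $\mathcal L_u$. So for all $v_1$ outside a proper subspace of $V$,

$$\mathcal L_u(v_1\wedge u)\notin V\wedge u . \tag{A.5}$$

Fix $(v_1,u)$ satisfying (A.4) and (A.5), with $u$ good. Let $v_2=tu$, where $t\neq0$ is not exceptional in Lemma 4 for $W=X_{v_1}V$. If (A.1) holds, that lemma gives

$$(p_1,q)\in\ker\Lambda_{v_1,u},\qquad p_2\wedge u+t\mathcal L_u(q\wedge u)=0.$$

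By (A.4), $p_1=cv_1$ and $q=cv_1+c'u$. The second relation and (A.5) force $c=0$, and then $p_2\wedge u=0$. Thus $p_1=0$ and $p_2,q\in\mathbb Rv_2$, and (A.1) reduces to $p_2+q=0$. □

#### A.2.2 Spline Bases

Here we use the singularities that the flow carries away from the knot lines. Let $\Gamma$ be the union of these lines. The vertices cut $\Gamma$ into open *segments*. For a segment $\gamma$, let $\rho$ be a signed distance to its line, and let $u^\pm$ be the polynomial pieces of $u\in V$ on the sides $\pm\rho>0$. Then

$$u^+-u^-=\rho^mJu,$$

where $Ju$ is a polynomial in the coordinate along $\gamma$. Up to a constant factor, $Ju$ is the jump of the $m$-th normal derivative. It is continuous along the whole knot line, since $S\subset\mathcal S_1\otimes\mathcal S_2$. Write $u_\perp=u\cdot\nabla\rho$, and consider the relation

$$u_\perp\,Jv=v_\perp\,Ju\quad\text{on }\gamma . \tag{A.6}$$

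It does not depend on the sign chosen for $\rho$.

**Lemma 5** *For almost every $v\in V$, the function $v_\perp$ has finitely many zeros on each segment, and every $u\in V$ satisfying (A.6) on all segments belongs to $\mathbb Rv$.*

*Proof* Every segment ends at a vertex. By Definition 1, the polynomial spaces $S|_\gamma$ and $JS|_\gamma$ are therefore nonzero. This gives the first assertion.

On a vertical segment, the second component of (A.6) is $u^1Jv^2=v^1Ju^2$. The map $v\mapsto(v^1|_\gamma,Jv^2)$ is onto $S|_\gamma\times JS|_\gamma$. For almost every $v$, Lemma 2 thus gives $u_\perp=\lambda_\gamma v_\perp$ with a constant $\lambda_\gamma$. Then (A.6) gives $Ju=\lambda_\gamma Jv$. Horizontal segments are treated in the same way.

For almost every $v$, both components of $v$ and of its two jumps are nonzero at each vertex. By continuity of $u_\perp$ and $v_\perp$, the constant $\lambda_\gamma$ is the same along a whole knot line.

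Consider a vertical line with constant $\lambda$ and a horizontal line with constant $\mu$, meeting at $z$. Let $J$ denote the jump across the horizontal line. On the vertical line $u^1=\lambda v^1$, and taking the jump at $z$ gives $Ju^1(z)=\lambda Jv^1(z)$. On the horizontal line, $Ju^1(z)=\mu Jv^1(z)$. Hence $\lambda=\mu$, and all the constants agree.

Consequently $u-\lambda v$ has no jump across $\Gamma$, so it is a single polynomial on $\Omega$. It has degree at most $m$ in $x_1$ and is divisible by $x_1^m(1-x_1)^m$. It is therefore zero. □

Fix $v$ as in Lemma 5. Call an orbit of $v$ in the open square *regular* if it contains no vertex and no point of a segment where $v_\perp=0$. Only finitely many orbits are not regular. Their union is null, and it meets each segment in a countable set.

A regular orbit crosses $\Gamma$ transversally, and only finitely often in bounded time. By the implicit function theorem, the crossing times depend analytically on the field and on the starting point. Hence, if $x$ lies on a regular orbit and $x,\Phi_v^t(x)\notin\Gamma$, the map $(w,x')\mapsto\Phi_w^t(x')$ is analytic near $(v,x)$. For $t=1$, it follows that every $X_vp$ is analytic near $\Phi_v(x)$. The next lemma treats starting points on $\Gamma$.

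**Lemma 6** *Let $x\in\gamma$ lie on a regular orbit of $v$, with $y=\Phi_v(x)\notin\Gamma$. Let $p,q\in V$, and suppose that $Y=X_vp+(\Phi_v)_*q$ is analytic near $y$. Then (A.6) holds for $u=q$. If $q=0$, it also holds for $u=p$.*

*Proof* Choose the sign of $\rho$ so that $v_\perp(x)>0$. For a small fixed $\tau_0>0$, put $H_w=\Phi_w^{1-\tau_0}\circ\Phi_{w^+}^{\tau_0}$. This is a local diffeomorphism, jointly analytic near $(v,x)$. Let $\tau=\tau(w,x')$ be the small analytic solution of $\rho(\Phi_{w^-}^\tau(x'))=0$, and put $R_w(x')=\Phi_{w^+}^{-\tau}(\Phi_{w^-}^{\tau}(x'))$. Near $(v,x)$,

$$\Phi_w=H_w\ \text{ on }\{\rho>0\},\qquad\Phi_w=H_w\circ R_w\ \text{ on }\{\rho<0\}.$$

Differentiating $\Phi_{w^+}^{-t}\circ\Phi_{w^-}^t$ in $t$ gives

$$R_w(x')-x'=-\int_0^\tau\big(D\Phi_{w^+}^{-t}\,\rho^mJw\big)\big(\Phi_{w^-}^t(x')\big)\,dt .$$

Along this path, $\rho$ goes from $\rho(x')$ to $0$ at speed $w^-_\perp$. Taking $\rho$ as the variable of integration, we obtain

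$$R_w=Id+\rho^{m+1}\kappa_w,\qquad\kappa_w|_\gamma=\frac{Jw}{(m+1)w_\perp}, \tag{A.7}$$

where $\kappa$ is jointly analytic.

Let a dot denote the derivative in $w$, at $v$, in the direction $p$. By definition, $Y\circ\Phi_v=\dot\Phi+D\Phi_v\,q$. On $\{\rho>0\}$ this reads

$$Y\circ H_v=\dot H+DH_v\,q^+.$$

Both sides are analytic, so this identity holds on a full neighborhood of $x$. On $\{\rho<0\}$ the same relation reads

$$Y\circ H_v\circ R_v=\dot H\circ R_v+(DH_v\circ R_v)(\dot R+DR_v\,q^-).$$

Compose the first identity with $R_v$ and compare. Since $DH_v$ is invertible,

$$\dot R+DR_v\,q^-=q^+\circ R_v\quad\text{on }\{\rho<0\}.$$

By (A.7), the terms of order $\rho^m$ give $(m+1)q_\perp\kappa_v=Jq$ on $\gamma$ near $x$. This is (A.6) for $q$. If $q=0$, then $\dot R=0$. Hence $\dot\kappa=0$ on $\gamma$ near $x$, that is, $v_\perp Jp-p_\perp Jv=0$. Both identities are polynomial, so they extend to all of $\gamma$. □

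*Proof of Proposition 2, spline case* Fix linearly independent $u_1,u_2$ satisfying Lemma 5, and put $v_i=t_iu_i$ with $t_i\neq0$. This rescaling changes neither the orbits nor the conclusion of Lemma 5.

Let $\gamma$ be a segment. Away from the zeros of $(u_2)_\perp$, the map $(x,t)\mapsto\Phi_{u_2}^t(x)$ is a local diffeomorphism on $\gamma\times\mathbb R$, so it pulls null sets back to null sets. By Fubini's theorem, we can choose $x\in\gamma$ on a regular orbit of $u_2$ with the following property: for almost every $t_2$, the point $y=\Phi_{v_2}(x)$ lies outside $\Gamma$ and on a regular orbit of $u_1$. For such a $t_2$, we have $\Phi_{v_1}^{-1}(y)\notin\Gamma$ for all but countably many $t_1$.

These are Borel conditions. For almost every $(t_1,t_2)$, they therefore hold for all segments, and also with the indices 1 and 2 exchanged.

Suppose now that (A.1) holds. Its left side is analytic near each of the points $y$. Lemmas 6 and 5 give $q\in\mathbb Rv_2$, so (A.1) becomes

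$$X_{v_1}p_1=X_{v_2}(p_2+q).$$

The second part of Lemma 6, together with Lemma 5, gives $p_2+q=c_2v_2$. Exchanging the indices gives $p_1=c_1v_1$. Hence $c_1v_1=c_2v_2$, and $c_1=c_2=0$. □

### A.3 Proof of Proposition 1

We use the dimension count of [14]. Put $r=8K+1$, and let $\mathcal P$ be the space of polynomials of degree at most $2r-1$. These polynomials take arbitrary values at $2r$ distinct points, and arbitrary gradients at $r$ distinct points. The families $h_\theta$ and $Y_\theta$ of Definition 2 are indexed by $\theta\in V^4=\mathbb R^{8K}$, and their values at any point are locally Lipschitz in $\theta$. Fix a countable dense set $Q$ of Lebesgue points of $\nabla I_0$.

Suppose that (i) fails for $I=I_0+P$. Then some $h_\theta$ preserves $I$ and maps a ball off itself. So there are $z_1,\dots,z_r\in Q$ such that the $2r$ points $z_j,h_\theta(z_j)$ are distinct and

$$I(h_\theta(z_j))=I(z_j),\qquad j=1,\dots,r .$$

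If (ii) fails, there are $\theta$ and distinct $z_1,\dots,z_r\in Q$ such that $Y_\theta(z_j)\neq0$ and

$$\nabla I(z_j)\cdot Y_\theta(z_j)=0,\qquad j=1,\dots,r.$$

Fix the points $z_j$, for which there are countably many choices. In either case, $\theta$ ranges over an open set on which the displayed equations form a linear system of rank $r$ in $P$, with coefficients locally Lipschitz in $\theta$. Locally in $\theta$, we can solve for $r$ coordinates of $P$ in terms of $\theta$ and the other coordinates. The bad polynomials thus lie in countably many Lipschitz images of subsets of a space of dimension $8K+\dim\mathcal P-r=\dim\mathcal P-1$. They form a null set. □

### A.4 Proof of Theorem 2

For pairs $\mathbf v=(v_1,v_2)$ and $\mathbf w=(w_1,w_2)$, write $|\mathbf w-\mathbf v|=\sum_i|w_i-v_i|$ and

$$h_{\mathbf w}=\Phi_{v_1}\circ G(\mathbf w)\circ\Phi_{v_2}^{-1}.$$

This is a composition of four flows. Let $I$ be Lipschitz, and put $d_i=Z\circ\Phi_{w_i}-I\circ\Phi_{v_i}$. Eliminating $Z$ gives

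$$I\circ h_{\mathbf w}-I=\big(d_2-d_1\circ G(\mathbf w)\big)\circ\Phi_{v_2}^{-1}. \tag{A.8}$$

If $I=I^\star$ and $d_1=d_2=0$, asymmetry gives $h_{\mathbf w}=Id$, that is, $G(\mathbf w)=G(\mathbf v)$. Theorem 1(i) gives $\mathbf w=\mathbf v$, and hence $Z=I^\star$. This proves (i).

For $\mathbf v\in\mathcal V_A^2$, define

$$c(I,\mathbf v)=\inf_{\mathbf w\in\mathcal V_A^2\setminus\{\mathbf v\}}\frac{\|I\circ h_{\mathbf w}-I\|}{|\mathbf w-\mathbf v|}.$$

We claim that $c(I^\star,\mathbf v)>0$ when $\mathbf v\notin\mathcal N$. The ratio is continuous and, by the argument above, positive for $\mathbf w\neq\mathbf v$. By compactness, it suffices to consider a sequence $\mathbf w\to\mathbf v$ along which $(\mathbf w-\mathbf v)/|\mathbf w-\mathbf v|\to(p_1,p_2)\neq0$. By (A.2),

$$\frac{h_{\mathbf w}-Id}{|\mathbf w-\mathbf v|}\longrightarrow Y=X_{v_2}p_2-X_{v_1}p_1,$$

and $Y\neq0$ by Theorem 1(ii). By Rademacher's theorem and Fatou's lemma, the lower limit of the ratio is at least $\|\nabla I^\star\cdot Y\|$. This is positive by asymmetry, which proves the claim.

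On $\mathcal V_A$, the Jacobians of the flows are bounded above and away from zero. So (A.8) gives $c(I,\mathbf v)|\mathbf w-\mathbf v|\leqslant C(\|d_1\|+\|d_2\|)$. Moreover,

$$Z-I=d_1\circ\Phi_{w_1}^{-1}+\big(I\circ\Phi_{v_1}\circ\Phi_{w_1}^{-1}-I\big),$$

and the last term is bounded by $C\operatorname{Lip}(I)|w_1-v_1|$. Therefore

$$\|Z-I\|+|\mathbf w-\mathbf v|\leqslant C_1\Big(1+\frac1{c(I,\mathbf v)}\Big)\big(\|d_1\|+\|d_2\|\big) \tag{A.9}$$

whenever $c(I,\mathbf v)>0$. Here $C_1$ depends only on $S$, $A$ and a bound for $\operatorname{Lip}(I)$. This proves (ii). □

We shall use two further properties. The function $c(I,\cdot)$ is upper semicontinuous, hence measurable. Also, $\|h_{\mathbf w}-Id\|_\infty\leqslant C_2|\mathbf w-\mathbf v|$ with $C_2=C_2(S,A)$, so that

$$c(I,\mathbf v)\geqslant c(I^\star,\mathbf v)-C_2\operatorname{Lip}(I-I^\star). \tag{A.10}$$

### A.5 Proof of Theorem 3

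Let the true template be $I\in\mathcal Z$. We first bound the prediction error by the standard entropy method for least squares [16], working conditionally on the fields.

Give $\mathbb R^{nN}$ the inner product averaged over coordinates. Let $T$ be the set of vectors with coordinates $Z\circ\Phi_{w_i}(x)-I\circ\Phi_{v_i}(x)$, for $Z\in\mathcal Z$ and $w_i\in\mathcal V_A$. This set contains $0$ and is uniformly bounded. The metric entropy of $\mathcal Z$ in the supremum norm, at scale $\xi$, is at most $C\xi^{-2/s}$ [17, Theorem 2.7.1]. The map $w\mapsto Z\circ\Phi_w$ is uniformly Lipschitz. So the entropy of $T$ satisfies

$$H(\xi)\leqslant C\big(\xi^{-2/s}+n\log(e+1/\xi)\big).$$

Dudley's chaining bound, stopped at a scale $\xi_0\in[0,r]$, gives

$$\mathbb E\sup_{d\in T,\,|d|\leqslant r}\langle\varepsilon,d\rangle\leqslant C\Big(\xi_0+(nN)^{-1/2}\int_{\xi_0}^r\sqrt{\xi^{-2/s}+n\log(e+1/\xi)}\,d\xi\Big).$$

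Take $\xi_0=0$ if $s>1$, and $\xi_0=(nN)^{-1/2}$ if $s=1$. Let $r\geqslant r_{n,N}$. The logarithmic part of the integrand contributes at most $Cr\sqrt{(\log N)/N}$. The remaining terms contribute at most $C(nN)^{-1/2}r^{1-1/s}$ if $s>1$. If $s=1$, they contribute at most $C(nN)^{-1/2}\log(nN)$, since the integral can be stopped at the diameter of $T$. In both cases the expectation is at most $Cr\,r_{n,N}$.

Each minimizer $\hat Z$, with optimal fields $\hat w_i$, defines a vector $\hat d\in T$ satisfying $|\hat d|^2\leqslant2\langle\varepsilon,\hat d\rangle$. By Markov's inequality, the probability that some minimizer has $r<|\hat d|\leqslant2r$ is at most $Cr_{n,N}/r$. Sum over $r=2^jMr_{n,N}$, $j\geqslant0$, with $M$ large. With probability at least $1-\delta/2$, all minimizers then satisfy $|\hat d|\leqslant Mr_{n,N}$.

For a Lipschitz function $f$,

$$\|f\|\leqslant|f|_N+\operatorname{Lip}(f)N^{-1/2}. \tag{A.11}$$

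On the same event, we therefore have

$$\frac1n\sum_{i=1}^n\|\hat Z\circ\Phi_{\hat w_i}-I\circ\Phi_{v_i}\|^2\leqslant Cr_{n,N}^2 . \tag{A.12}$$

We now use identifiability. By A3 and Sect. A.4, $c(I^\star,(v_1,v_2))>0$ almost surely. Choose $c_0>0$ such that this variable is less than $2c_0$ with probability at most $\delta/4$, and put $\eta=c_0/C_2$.

Group the fields into $\lfloor n/2\rfloor$ disjoint pairs. By Markov's inequality, with probability at least $1-\delta/2$, at least half of the pairs satisfy $c(I^\star,\cdot)\geqslant2c_0$. There are then at least $n/6$ such pairs. If $\operatorname{Lip}(I-I^\star)\leqslant\eta$, they satisfy $c(I,\cdot)\geqslant c_0$ by (A.10).

Square (A.9), average over these pairs, and apply (A.12). This gives $\|\hat Z-I\|^2\leqslant Cr_{n,N}^2$ with probability at least $1-\delta$. □

### A.6 Proof of Theorem 4

Fix $Z\in\mathcal Z$ and put $d_w=Z\circ\Phi_w-I^\star\circ\Phi_{v_1}$. Then

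$$|I_1-Z\circ\Phi_w|_N^2=|\varepsilon_1|_N^2+\tfrac12|d_w|_N^2-\Delta_w,\qquad\Delta_w=2\langle\varepsilon_1,d_w\rangle_N-\tfrac12|d_w|_N^2 .$$

Conditionally on $v_1$, Assumption A4 gives $\mathbb Ee^{\lambda\Delta_w}\leqslant1$ for $\lambda=N/(4\sigma^2)$. Take an $N^{-1}$-net of $\mathcal V_A$ with at most $CN^{2K}$ points. By Jensen's inequality, the expected maximum of $\Delta_w$ over the net is at most $\lambda^{-1}\log(CN^{2K})$. Replacing $w$ by a nearest point of the net changes $\Delta_w$ by at most $C(1+|\varepsilon_1|_N)/N$. Hence, uniformly in $Z$,

$$F(Z)\geqslant\mathbb E|\varepsilon_1|_N^2+\tfrac12\,\mathbb E\min_w|d_w|_N^2-C\frac{\log N}N .$$

If $Z\in Q_0$, then $F(Z)\leqslant F(I^\star)\leqslant\mathbb E|\varepsilon_1|_N^2$. Together with (A.11), this gives

$$\mathbb E\min_{w\in\mathcal V_A}\|Z\circ\Phi_w-I^\star\circ\Phi_{v_1}\|^2\leqslant C\frac{\log N}N .$$

The same bound holds with $v_2$ in place of $v_1$. Choose $c_0>0$ such that $c(I^\star,(v_1,v_2))\geqslant c_0$ with probability at least $1/2$. On this event, apply (A.9) with the minimizing fields. Squaring and taking expectations gives $\|Z-I^\star\|^2\leqslant C(\log N)/N$. □
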